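# Higher-order shrinkage of the precision matrix at every order: the sharp rate of convergence to the oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher-order shrinkage estimators of a large precision matrix are polynomials of degree $m$ in the Moore–Penrose or ridge-type inverse of the sample covariance matrix. We construct data-driven coefficients that work for all orders at once. Assume i.i.d. innovations with four moments, population eigenvalues bounded away from zero and infinity, and $p/n\to c\in(0,\infty)\setminus\{1\}$. Then the quadratic loss of the estimator exceeds that of the finite-sample oracle by at most $Cm^{-2}+O_P(n^{-1/3})$, simultaneously for all $m$ and all ridge parameters. No regularity of the spectrum is required, and the exponent 2 cannot be improved. If the limiting population spectrum has finitely many atoms, the large-sample excess loss is of exact order $m^{-2}$ when the limiting sample density has a cusp. Otherwise it is geometrically small in $m$, for each fixed ridge parameter.

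*2020 Mathematics Subject Classification.* Primary 62H12, 60B20; Secondary 41A10.

*Key words and phrases.* Nonlinear shrinkage, precision matrix, Moore–Penrose inverse, ridge-type inverse, polynomial approximation, random matrix theory.

## 1. Introduction

When the dimension $p$ is comparable to the sample size $n$, the sample covariance matrix is a poor basis for estimating the precision matrix, and for $p\ge n$ it has no inverse. Shrinkage methods keep the sample eigenvectors and correct the eigenvalues. The best correction, called the oracle, depends on the population covariance matrix.

Random matrix theory makes the oracle accessible. Its limiting form was found by Ledoit and Péché [11] and turned into estimators in [12], [13]. Limits of individual oracle eigenvalues are derived in [10], and convergence rates in [14]. The last two papers require moments of all orders and regularity conditions on the spectrum.

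Bodnar and Parolya [6], building on [7], proposed to use a polynomial of degree $m$ in a generalized inverse of the sample covariance matrix. Their main results (Theorems 2.5 and 2.8) provide consistent estimators of the optimal coefficients and of the optimal loss. The order $m$ and the ridge parameter are fixed, $p/n\to c>1$, and $4+\varepsilon$ moments are assumed. The distance to the oracle is examined there by simulation.

The closest later work is by Bodnar, Derumigny and Parolya [5]. They show that the limiting oracle formula is recovered when the population spectrum converges and the order grows suitably slowly. For the covariance matrix, their Theorem 2.3 takes $m=o(\log n)$ and assumes a bound on the error of the estimated moments. Their Theorem 3.5 is the counterpart for the precision matrix. In related problems, convergence of polynomial matrix denoisers is studied in [17], and geometric approximation of analytic spectral filters in [15]. Rates for tuning a two-parameter ridge estimator are given in [21]. We are not aware of a rate in $m$ that holds for general population spectra.

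We determine this rate, under four moments, bounded population eigenvalues and $c\neq1$. The Bell polynomial estimators of [6] are replaced by estimators whose Hankel matrix is positive semidefinite at every order. The resulting estimator is consistent for the best polynomial uniformly in the order and in the ridge parameter. Its loss is within $Cm^{-2}+O_P(n^{-1/3})$ of the finite-sample oracle. For a two-point spectrum, no choice of coefficients or ridge parameter improves on $m^{-2}$.

The main difficulty is that the limiting shrinkage function is only $1/3$-Hölder continuous and may have arbitrarily many singular points. Hölder continuity alone gives the rate $m^{-2/3}$. The sharp rate rests on a bound for the number of nearly singular points (Lemma 2.3).

Section 2 introduces the estimator and states the main theorem. Its proof consists of polynomial approximation (Section 2.1), deterministic equivalents (Section 2.2) and consistent estimation (Section 2.3). Section 3 shows that the rate is sharp, and Section 4 concludes.

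## 2. Higher-order nonlinear shrinkage estimator of arbitrary order

The $p\times n$ observation matrix and the sample covariance matrix are

$$\mathbf Y_n=\boldsymbol\mu\mathbf 1_n^\top+\boldsymbol\Sigma^{1/2}\mathbf X_n,\qquad \mathbf S_n=\tfrac1n\mathbf Y_n\mathbf Y_n^\top-\bar{\mathbf y}_n\bar{\mathbf y}_n^\top,\qquad \bar{\mathbf y}_n=\tfrac1n\mathbf Y_n\mathbf 1_n. \tag{2.1}$$

We assume that $c_n=p/n\to c\in(0,\infty)\setminus\{1\}$ and that:

**(A1)** $\boldsymbol\Sigma$ is nonrandom, with eigenvalues $\tau_1,\dots,\tau_p\in[\kappa^{-1},\kappa]$ for a fixed $\kappa$.

**(A2)** The entries of $\mathbf X_n$ are i.i.d. from a fixed law with mean zero, variance one and finite fourth moment.

In this section, $C$ and the constants in $O(\cdot)$ and $\asymp$ depend only on $\kappa$, $c$ and the fourth moment, and $n$ is large. We put $\langle\mathbf A\rangle=\frac1n\operatorname{tr}\mathbf A$ and $q=\langle\boldsymbol\Sigma\rangle$. For $f\in\mathbb R^p$ we write $\|f\|_p^2=\frac1p\sum_if_i^2$.

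Let $\mathbf S_n=\sum_i\lambda_i\mathbf u_i\mathbf u_i^\top$ with $\lambda_1\ge\dots\ge\lambda_p$. Let $r$ be its rank and $\mathbf P_0$ the projection onto its null space. For $j=1,2$ define the oracle weights

$$\theta_{i,j}=\mathbf u_i^\top\boldsymbol\Sigma^j\mathbf u_i\quad(i\le r),\qquad \theta_{i,j}=\frac{\operatorname{tr}(\mathbf P_0\boldsymbol\Sigma^j)}{p-r}\quad(i>r).$$

As in [6], the loss is $L_n(\boldsymbol\Pi)=\frac1p\|\boldsymbol\Pi\boldsymbol\Sigma-\mathbf I_p\|_F^2$. Consider the matrices $\boldsymbol\Pi=\sum_if_i\mathbf u_i\mathbf u_i^\top$ with $f_i$ constant for $i>r$. This class contains all functions of $\mathbf S_n$. Its best element is the finite-sample oracle $\boldsymbol\Pi_{or}$, with eigenvalues $g_i=\theta_{i,1}/\theta_{i,2}\in[\kappa^{-1},\kappa]$, and the excess loss is

$$R_n(\boldsymbol\Pi)=L_n(\boldsymbol\Pi)-L_n(\boldsymbol\Pi_{or})=\frac1p\sum_{i=1}^p\theta_{i,2}(f_i-g_i)^2. \tag{2.2}$$

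Let $\mathbf S_n^\#(t)=(\mathbf S_n+t\mathbf I_p)^{-1}$ for $t>0$, and let $\mathbf S_n^\#(0)=\mathbf S_n^+$ be the Moore–Penrose inverse. Denote the eigenvalues of $\mathbf S_n^\#(t)$ by $s_i$. The best polynomial of degree at most $m$ in $\mathbf S_n^\#(t)$ has coefficients $\boldsymbol\alpha_n^*=\mathbf M^+\mathbf m$, where

$$\mathbf M=\Big(\frac1p\sum_i\theta_{i,2}s_i^{k+l}\Big)_{k,l=0}^m,\qquad \mathbf m=\Big(\frac1p\sum_i\theta_{i,1}s_i^{k}\Big)_{k=0}^m. \tag{2.3}$$

Its loss is $L_{n;2}(m,t)=1-\mathbf m^\top\boldsymbol\alpha_n^*$, and we denote its excess loss by $R_n^*(m,t)$.

We estimate the weights in (2.3), which do not depend on $m$ or $t$. Put

$$\phi_1(x,w)=\frac{|w|^2}{x},\qquad \phi_2(x,w)=\phi_1(x,w)\,(2\operatorname{Re}w+q-x),$$

$$\hat v(z)=\langle(\mathbf S_n-z\mathbf I_p)^{-1}\rangle+\frac{c_n-1}{z},\qquad \hat v_0=\langle\mathbf S_n^+\rangle,\qquad \hat q=\langle\mathbf S_n\rangle .$$

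The estimates $\hat\theta_{i,j}$ are defined in three steps.

1. For $i\le r$, take $\phi_j(\lambda_i,-1/\hat v(z_i))$, with $z_i=\lambda_i(1+\mathrm in^{-1/4})$ and $q$ replaced by $\hat q$.
2. For $i>r$, take $n(\hat q-1/\hat v_0)^{j-1}/((p-r)\hat v_0)$.
3. Project each value onto $[\ell_-^j,\ell_+^j]$, where $\ell_-=\lambda_r/(2(1+\sqrt{c_n})^2)$ and $\ell_+=2\lambda_1$.

The function $\phi_1$ is the formula of [11], and evaluation just above the real axis is taken from [3]. The values in step 2 correspond to $d_{0,1}$ and $d_{0,2}$ in [6]. Inserting $\hat\theta_{i,j}$ into (2.3) gives $\widehat{\mathbf M}$ and $\hat{\mathbf m}$, and the bona fide estimator is

$$\widehat{\boldsymbol\Pi}(m,t)=\sum_{k=0}^m\hat\alpha_k\,\mathbf S_n^\#(t)^k,\qquad \hat{\boldsymbol\alpha}=\widehat{\mathbf M}^+\hat{\mathbf m},\qquad \hat L_2(m,t)=1-\hat{\mathbf m}^\top\hat{\boldsymbol\alpha}.$$

**Theorem 2.1.** *Assume (2.1), (A1), (A2) and $p/n\to c\in(0,\infty)\setminus\{1\}$. There are random variables $\Delta_n=O_P(n^{-1/3})$ such that, with probability tending to one, simultaneously for all $m\ge1$ and $t\ge0$,*

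$$R_n(\widehat{\boldsymbol\Pi}(m,t))\le C\,R_n^*(m,t)+\Delta_n, \tag{2.4}$$

$$R_n^*(m,t)\le R_n(\widehat{\boldsymbol\Pi}(m,t))\le Cm^{-2}+\Delta_n. \tag{2.5}$$

*Moreover,*

$$\sup_{m,t}\big\{L_n(\widehat{\boldsymbol\Pi}(m,t))-L_{n;2}(m,t)\big\}=O_P(\log^{-2}n),\qquad \sup_{m,t}|\hat L_2(m,t)-L_{n;2}(m,t)|=O_P(\log^{-1}n), \tag{2.6}$$

*and $\|\hat{\boldsymbol\alpha}-\boldsymbol\alpha_n^*\|=O_P(n^{-1/6})$ for fixed $m$ and $t$.*

In particular, the oracle loss is attained along every sequence $m_n\to\infty$, however fast it grows. Both $m$ and $t$ may be chosen from the data.

Let $\tilde{\mathbf S}=\frac1n\boldsymbol\Sigma^{1/2}\mathbf X_n\mathbf X_n^\top\boldsymbol\Sigma^{1/2}$, and fix the intervals

$$J=\big[(1-\sqrt c)^2/(2\kappa),\,2\kappa(1+\sqrt c)^2\big],\qquad I=[x_-,x_+]=[\tfrac12\min J,\,2\max J].$$

By [2], the extreme singular values of $\mathbf X_n/\sqrt n$ converge to $|1\pm\sqrt c|$. For $c<1$, centering does not change the limit of the smallest one [22]. For $c>1$, the nonzero eigenvalues of $\mathbf S_n$ interlace those of $\tilde{\mathbf S}$. Hence, with probability tending to one,

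$$\begin{gathered}r=\min(p,n-1),\qquad \text{the nonzero eigenvalues of }\mathbf S_n\text{ and }\tilde{\mathbf S}\text{ lie in }J,\\ \|\mathbf X_n\|^2\le2n(1+\sqrt{c_n})^2,\qquad \|\boldsymbol\Sigma\|\le2\lambda_1 .\end{gathered} \tag{2.7}$$

The last bound is Chebyshev's inequality along a leading eigenvector of $\boldsymbol\Sigma$.

### 2.1. Polynomial approximation of the oracle shrinkage function

Define

$$\nu=\frac1n\sum_{k=1}^p\tau_k^2\delta_{\tau_k},\qquad Z(w)=w+q+\int\frac{d\nu(\tau)}{w-\tau}.$$

For $z=x+\mathrm iy\in\mathbb C^+$, the equation $Z(\omega)=z$ has a unique solution $\omega=\omega(z)\in\mathbb C^+$, and this solution is analytic in $z$. This is the Marchenko–Pastur equation for the Stieltjes transform $-1/\omega$; see [19]. The same function $Z$ governs free convolution with a semicircle law, and our starting identities are those of Biane [4]. Write

$$b=\operatorname{Im}\omega,\quad \Phi=\int\frac{d\nu}{|\omega-\tau|^2},\quad K=\int\frac{d\nu}{|\omega-\tau|^4},\quad V=\frac{|\omega'|^2}{b},\quad d(z)=2\operatorname{Re}\omega+q-x,$$

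and $\mathcal D=I+\mathrm i(0,3]$. Taking imaginary parts in the equation gives $y=b(1-\Phi)$. Thus $\Phi<1$ and $b\ge y$.

**Lemma 2.2.**

*(i) We have $\operatorname{Re}Z'(\omega)=y/b+2b^2K$, and $|Z'(w)|\le9|Z'(\omega)|$ whenever $|w-\omega|\le b/2$.*

*(ii) The function $b$ increases with $y$, and $|\omega''|\le3V$. The gradients of $\log b$, $\log|\omega'|$ and $\log V$ are at most $1/y$, $3/y$ and $7/y$. In particular,*
$$V(x'+\mathrm iy)\le C(1+|x-x'|/y)^{14}\,V(x+\mathrm iy).$$

*(iii) On $\mathcal D$ we have $|\omega|\le C$, $K\ge1/C$, $|\omega'|\le Cy^{-2/3}$, $1+|\omega'|^2\le CV$ and $\int_I|\omega'|^2dx\le Cy^{-2/3}$.*

*Proof of Lemma 2.2:* (i) With $\zeta=\omega-\tau$ we have $\operatorname{Re}\zeta^{-2}=|\zeta|^{-2}-2b^2|\zeta|^{-4}$, which gives the formula. Applying $1/\bar\zeta-1/\zeta=2\mathrm ib/|\zeta|^2$ twice yields

$$Z'(\omega)-\frac yb=2\mathrm ib\int\frac{d\nu}{\zeta^2\bar\zeta}=\mathrm ibZ''(\omega)-4b^2\int\frac{d\nu}{\zeta^3\bar\zeta}.$$

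Hence $b|Z''(\omega)|\le3|Z'(\omega)|$. On the disc we have $|Z'''|\le96K$, and Taylor's formula completes the proof of (i).

(ii) Since $\omega'=1/Z'(\omega)$, we have $\partial_yb=\operatorname{Re}\omega'>0$ and $|\omega'|\le b/y$. Also $|\omega''|=|Z''(\omega)||\omega'|^3\le3V$. These inequalities give the gradient bounds. For the last claim, integrate along the path that rises to height $y+|x-x'|$, crosses and descends.

(iii) By Cauchy–Schwarz, $|\omega-z+q|\le\nu(\mathbb R)^{1/2}$. So $|\omega|\le C$ and $K\ge1/C$. Part (i) now gives $\operatorname{Re}Z'(\omega)\ge y^{2/3}/C$, while $|Z'(\omega)|\le1+\Phi\le2$. This proves the pointwise bounds. Finally, $|\omega'|^2=\operatorname{Re}\omega'/\operatorname{Re}Z'(\omega)$ and $\int_I\operatorname{Re}\omega'\,dx\le C$. □

The function $\omega$ is rough where $Z'(\omega)$ is small. The next lemma limits the number of such places.

**Lemma 2.3.** *Let $\omega_k=a_k+\mathrm ib_k\in\omega(\mathcal D)$, $k=1,\dots,N$, be at mutual distance at least $\beta/2$. Suppose that $\beta\le b_k\le2\beta$ and $|Z'(\omega_k)|\le\varepsilon$ for all $k$. Then $N\le C(\varepsilon/\beta^2)^{2/3}$.*

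*Proof of Lemma 2.3:* Lemma 2.2 gives $\varepsilon/\beta^2\ge1/C$. Let $\rho=\nu(\mathbb R)^{1/2}/8$. If $\beta>\rho/2$, then $N\le C$ and we are done. Otherwise, after splitting the points into a bounded number of groups, we may assume $|a_k-a_1|\le\rho$ for all $k$. Set

$$F(w)=\frac12\sum_{k=1}^N\Big(\frac1{\omega_k-w}+\frac1{\bar\omega_k-w}\Big).$$

We estimate $\int F^2F'\,d\nu$ in two ways. The poles of $F$ are $\beta/2$-separated and lie in a strip of width $4\beta$. Outside the open discs of radius $\beta/4$ around them, the $j$-th nearest pole is at distance at least $j\beta/C$. There, and in particular on $\mathbb R$,
$$|F|\le\Lambda:=C\beta^{-1}\log(2N).$$

For real $\tau$ and $D_k=|\omega_k-\tau|^2$,

$$F(\tau)=\sum_k\frac{a_k-\tau}{D_k},\qquad F'(\tau)=\sum_k\Big(\frac1{D_k}-\frac{2b_k^2}{D_k^2}\Big).$$

Because $\Phi<1$ at $\omega_1$, the set $\{|\tau-\omega_1|\le4\rho\}$ has $\nu$-measure at most $16\rho^2=\nu(\mathbb R)/4$. On the rest of the support of $\nu$, all $a_k-\tau$ have the same sign and modulus at least $2\rho$. Thus $|F|\ge N/C$ and $\sum_k1/D_k\ge N/C$ there. By Lemma 2.2(i), $2b_k^2\int D_k^{-2}d\nu\le\varepsilon$. Consequently,

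$$\int F^2F'\,d\nu\ge N^3/C-N\Lambda^2\varepsilon. \tag{2.8}$$

Let $\Gamma$ be the union of the positively oriented boundaries of the discs. Since $F^3=O(|w|^{-3})$ at infinity, we have $\oint_\Gamma F^3dw=0$ and $F(\tau)^3=\frac1{2\pi\mathrm i}\oint_\Gamma F(w)^3(\tau-w)^{-1}dw$. Differentiate in $\tau$ and use $\int(w-\tau)^{-2}d\nu=1-Z'(w)$ to obtain

$$3\int F^2F'\,d\nu=\frac1{2\pi\mathrm i}\oint_\Gamma F(w)^3Z'(w)\,dw .$$

By Lemma 2.2(i) and conjugation, $|Z'|\le9\varepsilon$ on $\Gamma$. The right-hand side is therefore at most $CN\beta\Lambda^3\varepsilon$ in modulus. Comparison with (2.8) gives $N^2\le C\log^3(2N)\,\varepsilon/\beta^2$. Since $\log^3(2N)\le CN^{1/2}$, the claim follows. □

**Lemma 2.4.** *For $0<y\le3$, we have $\int_IV(x+\mathrm iy)^2\,b(x+\mathrm iy)\,dx\le Cy^{-2}$.*

*Proof of Lemma 2.4:* For dyadic $\beta$ and $\varepsilon$, let $E$ be the set of $x\in I$ with $\beta\le b<2\beta$ and $\varepsilon/2<|Z'(\omega)|\le\varepsilon$. Choose a maximal $\beta/2$-separated subset $\{\omega(x_k+\mathrm iy)\}_{k\le N}$ of $\omega(E+\mathrm iy)$. By Lemma 2.2(i), every $x\in E$ lies within $9\varepsilon\beta/2$ of some $x_k$. So $E$ has measure at most $9\varepsilon\beta N$.

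The integrand equals $|\omega'|^4/b$, which is at most $16\varepsilon^{-4}\beta^{-1}$ on $E$. By Lemma 2.3, the contribution of $E$ is at most $C\varepsilon^{-7/3}\beta^{-4/3}$. The set is empty unless $\beta\ge y/(2\varepsilon)$ and $\varepsilon\ge y^{2/3}/C$. Summing over $\beta$ gives $C\varepsilon^{-1}y^{-4/3}$, and summing over $\varepsilon$ gives $Cy^{-2}$. □

Fix a smooth compactly supported function $\chi$ with $\chi(s)=1/s$ on $[1/(2\kappa),2\kappa]$. The map

$$u_t(x)=-1+2\,\frac{(x-x_-)(x_++t)}{(x_+-x_-)(x+t)}$$

is an affine function of $1/(x+t)$ and sends $I$ onto $[-1,1]$. On $I$ we have $u_t'\asymp1$ and $|u_t''|\le C$, uniformly in $t\ge0$. Let $s_0$ be the value of $\mathbf S_n^\#(t)$ on the null space, that is, $1/t$ for $t>0$ and $0$ for $t=0$. In both cases the affine function sends $s_0$ to a point $u^\circ$ with $|u^\circ|\ge1+2x_-/(x_+-x_-)$.

**Lemma 2.5.** *Let $k\ge1$, $0<\eta\le1/k$, $t\ge0$ and $|g_0|\le\kappa$. There is a polynomial $P$ of degree at most $2k$ with $P(s_0)=g_0$ and*

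$$\Big|P\Big(\frac1{x+t}\Big)-\chi(d(x+\mathrm i\eta))\Big|\le C\int_\eta^{3/k}y\,V(x+\mathrm iy)\,dy,\qquad x\in I.$$

*Proof of Lemma 2.5:* Put $h=1/k$ and denote the integral by $\mathcal J(x)$. By Lemma 2.2, $h^2\le Ch^2V(x+\mathrm ih)\le C\mathcal J(x)$. Let

$$f(x)=\chi\big(2d(x+\mathrm i(\eta+h))-d(x+\mathrm i(\eta+2h))\big).$$

Since $|\partial_y^2d|\le6V$, the integral formula for a second difference gives $|f(x)-\chi(d(x+\mathrm i\eta))|\le C\mathcal J(x)$. Lemma 2.2 also gives $|f'(x)|+|f''(x)|\le CV(x+\mathrm ih)$.

Convolve the even periodic function $f(u_t^{-1}(\cos\vartheta))$ with the normalized Jackson kernel proportional to $(\sin(l\vartheta/2)/\sin(\vartheta/2))^{18}$, where $l=\lfloor k/9\rfloor+1$ (see [9]). The kernel is even, has degree at most $k$, and is bounded by $Ck(1+k|\vartheta|)^{-18}$ on $[-\pi,\pi]$. The convolution equals $Q(\cos\vartheta)$ for a polynomial $Q$ of degree at most $k$, and $|Q|\le C$ on $[-1,1]$. Taylor's formula and Lemma 2.2(ii) yield

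$$|Q(u_t(x))-f(x)|\le CV(x+\mathrm ih)\int_{\mathbb R}k\vartheta^2(1+k|\vartheta|)^{-4}d\vartheta\le Ch^2V(x+\mathrm ih).$$

To obtain the value $g_0$ at $u^\circ$, subtract $(Q(u^\circ)-g_0)\,T_{2k}(u)/T_{2k}(u^\circ)$ from $Q$, where $T_k$ is the Chebyshev polynomial. Its extremal property gives $|Q(u^\circ)|\le C|T_k(u^\circ)|$. Also $T_{2k}(u^\circ)\ge T_k(u^\circ)^2$ and $|T_k(u^\circ)|\ge k^2(|u^\circ|-1)$. The correction is therefore at most $Ch^2$ on $[-1,1]$. □

### 2.2. Deterministic equivalents of the oracle weights

Write $\tilde{\mathbf S}=\sum_{k=1}^n\boldsymbol\xi_k\boldsymbol\xi_k^\top$, where the $\boldsymbol\xi_k$ are the columns of $n^{-1/2}\boldsymbol\Sigma^{1/2}\mathbf X_n$. Let $\mathbf G=(\tilde{\mathbf S}-z\mathbf I_p)^{-1}$, and let $\mathbf G_k$ be the resolvent with the $k$-th summand removed. Put

$$v=\langle\mathbf G\rangle+\frac{c_n-1}z,\qquad \tilde\omega(z)=-\frac1{\mathbb Ev},\qquad w_k=z(1+\boldsymbol\xi_k^\top\mathbf G_k\boldsymbol\xi_k).$$

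Here $v$ is the normalized trace of the resolvent of the $n\times n$ Gram matrix of the $\boldsymbol\xi_k$. We use the standard relations [1]

$$\mathbf G\boldsymbol\xi_k=\frac z{w_k}\mathbf G_k\boldsymbol\xi_k,\qquad \mathbf G=\mathbf G_k-\frac z{w_k}\mathbf G_k\boldsymbol\xi_k\boldsymbol\xi_k^\top\mathbf G_k,\qquad v=-\frac1n\sum_k\frac1{w_k},\qquad \operatorname{Im}w_k\ge y.$$

A rank-one perturbation, such as removing a column or centering, changes a resolvent by at most $2/y$ in trace norm. Let $\mathbb E_k$ denote expectation over $\boldsymbol\xi_k$. For $\mathbf A$ independent of $\boldsymbol\xi_k$, [1, Lemma B.26] gives

$$\mathbb E_k|\boldsymbol\xi_k^\top\mathbf A\boldsymbol\xi_k-\langle\boldsymbol\Sigma\mathbf A\rangle|^2\le Cn^{-2}\|\mathbf A\|_F^2. \tag{2.9}$$

From now on $\eta=C_0n^{-1/3}$, where the constant $C_0\ge1$ is fixed in the next proof.

**Lemma 2.6.** *Let $x\in I$, $\eta\le y\le1$ and $\varepsilon=1/(ny^2)$. Then $\tilde\omega(z)=\omega(z')$ for some $z'$ with $|z'-z|\le\eta/2$. Moreover, $|\tilde\omega|\asymp1$ and $|\mathbb Ew_1-\tilde\omega|\le C\varepsilon$. For nonrandom $\mathbf A$ with $\|\mathbf A\|\le1$ and $b=b(z)$,*

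$$\operatorname{Var}\langle\mathbf A\mathbf G\rangle\le\frac{Cb}{n^2y^3},\qquad \operatorname{Var}(\boldsymbol\xi_1^\top\mathbf A\mathbf G_1\boldsymbol\xi_1)\le\frac{Cb}{ny}, \tag{2.10}$$

$$z\,\mathbb E\langle\boldsymbol\Sigma\mathbf A\mathbf G\rangle=\tilde\omega\big(\langle\mathbf A\rangle+z\,\mathbb E\langle\mathbf A\mathbf G\rangle\big)+O(\varepsilon b). \tag{2.11}$$

*Proof of Lemma 2.6:* Let $w_k^\circ=\mathbb E_kw_k$, $\beta_k=\operatorname{Im}w_k^\circ$, $w_*=\mathbb Ew_1$ and $\beta=\operatorname{Im}w_*$. We first prove (2.10) and (2.11) with $\beta$ in place of $b$.

For $\lambda\ge0$ we have $1+\lambda|\lambda-z|^{-2}\asymp1+|\lambda-z|^{-2}$. By (A1), this gives $\beta_k\asymp y(1+\langle\mathbf G_k\mathbf G_k^*\rangle)$. Markov's inequality and $\mathbb E\langle\tilde{\mathbf S}\rangle\le C$ give $\mathbb E\operatorname{Im}v\ge y/C$. Since $|\operatorname{Im}v-\operatorname{Im}\langle\mathbf G_k\rangle|\le Cy$, we conclude that $\mathbb E\operatorname{Im}v\asymp\beta$.

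By (2.9), $\mathbb E_k|w_k-w_k^\circ|^2\le C\beta_k/(ny)$. Apply the identity

$$\frac1{w_k}=\frac1w-\frac{w_k-w}{w^2}+\frac{(w_k-w)^2}{w^2w_k} \tag{2.12}$$

with $w=w_k^\circ$, and use $|w_k|\ge y$. We get $|\mathbb E_k(1/w_k)-1/w_k^\circ|\le C\varepsilon\beta_k/|w_k^\circ|^2$. As $\varepsilon\to0$, taking imaginary parts shows that

$$\mathbb E(\beta_k/|w_k^\circ|^2)\le2\,\mathbb E\operatorname{Im}v\le C\beta .$$

For the variance we argue as in [18]. Let $\rho_k=\boldsymbol\xi_k^\top\mathbf G_k\mathbf A\mathbf G_k\boldsymbol\xi_k$. Then $\langle\mathbf A\mathbf G\rangle=\langle\mathbf A\mathbf G_k\rangle-z\rho_k/(nw_k)$ and $|\rho_k/w_k|\le C/y$. By (2.9), the expression

$$\frac{\rho_k}{w_k}-\frac{\mathbb E_k\rho_k}{w_k^\circ}=\frac{\rho_k-\mathbb E_k\rho_k}{w_k^\circ}-\frac{\rho_k}{w_k}\,\frac{w_k-w_k^\circ}{w_k^\circ}$$

has conditional second moment at most $C\beta_k/(ny^3|w_k^\circ|^2)$. The Efron–Stein inequality gives the first bound in (2.10). The second follows from the first, (2.9) and the rank-one bound.

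Now (2.12) with $w=w_*$ gives $|\mathbb Ev+1/w_*|\le C\varepsilon\beta/|w_*|^2$. Hence $\beta\asymp\mathbb E\operatorname{Im}v\asymp\beta/|w_*|^2$, so that $|w_*|\asymp1$. It follows that $\beta\le C$, $|\tilde\omega-w_*|\le C\varepsilon\beta$, $|\tilde\omega|\asymp1$ and $\operatorname{Im}\tilde\omega\asymp\beta$.

Next,
$$\langle\mathbf A\rangle+z\,\mathbb E\langle\mathbf A\mathbf G\rangle=\mathbb E\langle\mathbf A\mathbf G\tilde{\mathbf S}\rangle=z\,\mathbb E\big(\boldsymbol\xi_1^\top\mathbf A\mathbf G_1\boldsymbol\xi_1\cdot w_1^{-1}\big).$$
The two factors have means $\mathbb E\langle\boldsymbol\Sigma\mathbf A\mathbf G\rangle+O(1/(ny))$ and $1/\tilde\omega$. Since $|1/w_1-1/w_*|\le C|w_1-w_*|/y$, their covariance is $O(\varepsilon\beta)$. This proves (2.11).

Apply (2.11) to $\mathbf A=(\boldsymbol\Sigma-\tilde\omega\mathbf I_p)^{-1}$, whose norm is at most $C/\beta$. The result is $z\,\mathbb E\langle\mathbf G\rangle=\tilde\omega\langle\mathbf A\rangle+O(\varepsilon)$. The left-hand side equals $1-c_n-z/\tilde\omega$, and rearranging gives $Z(\tilde\omega)=z+O(\varepsilon)$.

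No constant so far depends on $C_0$, and $\varepsilon\le\eta/C_0^3$. Choose $C_0$ so that $z'=Z(\tilde\omega)$ satisfies $|z'-z|\le\eta/2$. Then $z'\in\mathbb C^+$, and uniqueness gives $\tilde\omega=\omega(z')$. Finally, $\beta\asymp b(z')\asymp b(z)$ by Lemma 2.2(ii). □

We pass from resolvents to single eigenvectors through a product of two resolvents, an idea used in [8] and [14].

**Lemma 2.7.** *For $j=1,2$,*

$$\mathbb E\,\frac1p\sum_{i:\lambda_i\in J}\frac1\eta\int_{\lambda_i-\eta}^{\lambda_i+\eta}\big(\theta_{i,j}-\phi_j(x,\tilde\omega(x+\mathrm i\eta))\big)^2dx\le C\eta .$$

*Proof of Lemma 2.7:* Fix $z=x+\mathrm i\eta$ with $x\in I$. Put

$$\mathbf B=\boldsymbol\Sigma^j-\phi_j(x,\tilde\omega)\mathbf I_p,\qquad \mathbf W=\eta\,\mathbf G^*\mathbf B\mathbf G,\qquad \mathbf W_1=\eta\,\mathbf G_1^*\mathbf B\mathbf G_1,\qquad \mathcal T_l=\mathbb E\langle\boldsymbol\Sigma^l\mathbf W\rangle .$$

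We first show that $\mathbb E\langle\mathbf B\mathbf W\rangle=O(\eta)$. Write $\boldsymbol\xi=\boldsymbol\xi_1$ and let $l\in\{0,1\}$. By (2.11), $\mathbb E\langle\boldsymbol\Sigma^k\mathbf G\rangle=O(1)$ for $k\le3$. Using $\mathbf G\tilde{\mathbf S}=\mathbf I_p+z\mathbf G$, we get

$$\mathbb E\,\boldsymbol\xi^\top\boldsymbol\Sigma^l\mathbf W\boldsymbol\xi=\mathbb E\langle\boldsymbol\Sigma^l\mathbf W\tilde{\mathbf S}\rangle=z\mathcal T_l+O(\eta).$$

On the other hand, with $f_l=\boldsymbol\xi^\top\boldsymbol\Sigma^l\mathbf W_1\boldsymbol\xi$ and $\gamma_l=\boldsymbol\xi^\top\boldsymbol\Sigma^l\mathbf G_1\boldsymbol\xi$,

$$\boldsymbol\xi^\top\boldsymbol\Sigma^l\mathbf W\boldsymbol\xi=\frac z{w_1}\Big(f_l-\overline{(z\gamma_l/w_1)}\,f_0\Big). \tag{2.13}$$

The terms on the right have the following properties.

- We have $\mathbb E|f_l|^2\le C$, by (2.9) and $|\langle\boldsymbol\Sigma^{l+1}\mathbf W_1\rangle|\le C\beta_1\le C|w_1^\circ|$. The rank-one bound gives $\mathbb Ef_l=\mathcal T_{l+1}+O(\eta)$.
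- By Lemma 2.6, $w_1-\tilde\omega$ and $\gamma_l-\mathbb E\gamma_l$ are $O(\eta)$ in $L^2$.
- By (2.11), $z\,\mathbb E\gamma_l/\tilde\omega=\Gamma_l+O(\eta)$, where $\Gamma_0=1-z/\tilde\omega$ and $\Gamma_1=q+\tilde\omega-z$.

The event $\mathcal B=\{|w_1-\tilde\omega|>|\tilde\omega|/2\}$ has probability $O(\eta^2)$. Outside $\mathcal B$, we may replace $\gamma_l$ by its mean and then $w_1$ by $\tilde\omega$ in (2.13). By Cauchy–Schwarz, the error is $O(\eta)$ in $L^1$.

On $\mathcal B$, the left-hand side of (2.13) is at most $C\|\boldsymbol\xi\|^2/\eta$ in modulus. By (2.9), $\mathbb E\|\boldsymbol\xi\|^21_{\mathcal B}\le C\eta^2+Cn^{-1/2}\eta\le C\eta^2$. Also $\mathbb E|f_l|1_{\mathcal B}\le C\eta$. Altogether,

$$\tilde\omega\,\mathcal T_l=\mathcal T_{l+1}-\bar\Gamma_l\mathcal T_1+O(\eta).$$

For $l=0$ this reads $\mathcal T_1=\phi_1\mathcal T_0+O(\eta)$. For $l=1$ it then gives $\mathcal T_2=\phi_2\mathcal T_0+O(\eta)$. Hence $\mathbb E\langle\mathbf B\mathbf W\rangle=\mathcal T_j-\phi_j\mathcal T_0=O(\eta)$.

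Replacing $\tilde{\mathbf S}$ by $\mathbf S_n$ changes $\langle\mathbf B\mathbf W\rangle$ by $O(1/(n\eta))$. Take a smooth $\psi\ge0$ that is supported in $I$ and equals one near $J$. The spectral decomposition of $\mathbf S_n$ gives

$$\mathbb E\,\frac1n\sum_{i,k}\int\psi(x)\,(\mathbf u_i^\top\mathbf B\mathbf u_k)^2\operatorname{Re}\frac{\eta}{(\lambda_i-z)(\lambda_k-\bar z)}\,dx=O(\eta). \tag{2.14}$$

For $i\ne k$, the factor $\mathbf u_i^\top\mathbf B\mathbf u_k=\mathbf u_i^\top\boldsymbol\Sigma^j\mathbf u_k$ does not depend on $x$. The function $\Psi(\lambda)=\int\psi(x)(\lambda-z)^{-1}dx$ is Lipschitz on $\mathbb R$ uniformly in $\eta$, and $\operatorname{Im}\Psi\ge0$. Thus

$$\operatorname{Re}\int\frac{\psi(x)\,dx}{(\lambda_i-z)(\lambda_k-\bar z)}=\operatorname{Re}\frac{\Psi(\lambda_i)-\Psi(\lambda_k)+2\mathrm i\operatorname{Im}\Psi(\lambda_k)}{\lambda_k-\lambda_i+2\mathrm i\eta}\ge-C .$$

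The off-diagonal terms in (2.14) therefore sum to at least $-C\eta\langle\boldsymbol\Sigma^{2j}\rangle$, for every realization. The diagonal terms are nonnegative, and their kernel is at least $1/(2\eta)$ for $|x-\lambda_i|\le\eta$. The lemma follows. □

We also need an upper bound on the local number of eigenvalues. By Lemma 2.6, $\mathbb E\operatorname{Im}v\asymp b$. By (2.10) and $b\ge\eta$, we have $\mathbb P(|v-\mathbb Ev|>b)\le C/(n^2\eta^4)$ at each $z=x+\mathrm i\eta$. Take a union bound over an $\eta$-grid of $I$, and use $|\hat v-v|\le2/(n\eta)\le b$ and Lemma 2.2(ii). With probability $1-O(n^{-1/3})$,

$$\#\{i:|\lambda_i-x|\le\eta\}\le Cn\eta\,b(x+\mathrm i\eta)\qquad\text{for all }x\in I. \tag{2.15}$$

Suppose that (2.7) and (2.15) hold. For $\eta\le y\le3$, the functions $|\omega'(\cdot+\mathrm iy)|$ and $V(\cdot+\mathrm iy)$ vary by bounded factors on intervals of length $2\eta$. We may thus bound their values at $\lambda_i$ by their averages over $[\lambda_i-\eta,\lambda_i+\eta]$. Since $b(x+\mathrm i\eta)\le b(x+\mathrm iy)\le C$, Lemmas 2.2(iii) and 2.4 give

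$$\frac1p\sum_{i\le r}|\omega'(\lambda_i+\mathrm iy)|^2\le Cy^{-2/3},\qquad \frac1p\sum_{i\le r}V(\lambda_i+\mathrm iy)^2\le Cy^{-2}. \tag{2.16}$$

### 2.3. Consistent estimation of the weights and of the intensities

**Lemma 2.8.** *We have*

$$\delta_n:=\sum_{j=1}^2\frac1p\sum_{i=1}^p(\hat\theta_{i,j}-\theta_{i,j})^2+\frac1p\sum_{i\le r}\big(g_i-\chi(d(\lambda_i+\mathrm i\eta))\big)^2=O_P(n^{-1/3}).$$

*Proof of Lemma 2.8:* We work on the events (2.7) and (2.15). Let $\omega_i=\omega(\lambda_i+\mathrm i\eta)$. For $|x-\lambda_i|\le\eta$, Lemmas 2.6 and 2.2(ii) give $|\tilde\omega(x+\mathrm i\eta)-\omega_i|\le C\eta|\omega'(\lambda_i+\mathrm i\eta)|$. The functions $\phi_j$ are Lipschitz on the relevant bounded sets. So Lemma 2.7 and (2.16) imply

$$\frac1p\sum_{i\le r}\big(\theta_{i,j}-\phi_j(\lambda_i,\omega_i)\big)^2=O_P(\eta). \tag{2.17}$$

Recall that $g_i=\chi(\theta_{i,2}/\theta_{i,1})$, $\theta_{i,1}\ge1/\kappa$ and $\phi_2(\lambda_i,\omega_i)=\phi_1(\lambda_i,\omega_i)\,d(\lambda_i+\mathrm i\eta)$. Hence (2.17) bounds the last sum in $\delta_n$.

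*Nonzero eigenvalues.* Put $h=n^{-1/4}$. By Lemmas 2.6 and 2.2(ii),
$$|\tilde\omega(z_i)-\omega_i|\le C\int_\eta^{Ch}|\omega'(\lambda_i+\mathrm iy)|\,dy .$$
By Minkowski's inequality and (2.16), the mean square of these differences is $O(h^{4/3})=O(n^{-1/3})$.

The function $|v-\mathbb Ev|^2$ is subharmonic. Its maximum over the points $z_i$ is therefore at most $Ch^{-2}$ times its integral over $I+\mathrm i[h/C,Ch]$. By (2.10), this bound has expectation $O(n^{-2}h^{-4})=O(1/n)$. Also $|\hat v-v|\le C/(nh)$ at these points. So $\max_i|-1/\hat v(z_i)-\tilde\omega(z_i)|=O_P(n^{-1/2})$. Finally, $\hat q-q=O_P(n^{-1/2})$ by (2.9). Together with (2.17), this shows that the estimates in step 1 have mean square error $O_P(n^{-1/3})$.

*Null space* ($c>1$). Let $\mathbf P$ and $\mathbf P_k$ project onto the null spaces of $\tilde{\mathbf S}$ and $\tilde{\mathbf S}-\boldsymbol\xi_k\boldsymbol\xi_k^\top$. Then $\tilde{\mathbf S}^+\boldsymbol\xi_k=\pi_k\mathbf P_k\boldsymbol\xi_k$, where $\pi_k=1/(\boldsymbol\xi_k^\top\mathbf P_k\boldsymbol\xi_k)$ is the $k$-th diagonal entry of the inverse Gram matrix. Hence $\pi_k\le C$ and $\sum_k\pi_k=\operatorname{tr}\tilde{\mathbf S}^+$. For $l=0,1$, (2.9) yields

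$$\langle\boldsymbol\Sigma^l(\mathbf I_p-\mathbf P)\rangle=\frac1n\sum_k\pi_k\,\boldsymbol\xi_k^\top\boldsymbol\Sigma^l\mathbf P_k\boldsymbol\xi_k=\langle\tilde{\mathbf S}^+\rangle\langle\boldsymbol\Sigma^{l+1}\mathbf P\rangle+O_P(n^{-1/2}).$$

The difference $\mathbf P_0-\mathbf P$ has rank one, and $\langle\tilde{\mathbf S}^+\rangle=\hat v_0+O(1/n)$ by interlacing. Solving the two equations shows that the estimates in step 2 have error $O_P(n^{-1/2})$.

*Projection.* It remains to check that $\theta_{i,j}\in[\ell_-^j,\ell_+^j]$ for all $i$, with probability tending to one, so that step 3 does not increase the errors. The upper bound follows from (2.7). For $i\le r$ we have $\lambda_i\le\theta_{i,1}\|\mathbf X_n\|^2/n$, and so $\theta_{i,1}\ge\ell_-$. For $i>r$, the consistent estimate of $\theta_{i,1}$ is at least $\lambda_r/c_n\ge2\ell_-$. In both cases $\theta_{i,2}\ge\theta_{i,1}^2$. □

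*Proof of Theorem 2.1:* We work on (2.7) and (2.15), where all $\theta_{i,j}$ and $\hat\theta_{i,j}$ lie in $[1/C,C]$. Let $\mathcal V$ be the space of vectors $(P(s_i))_{i\le p}$ with $\deg P\le m$. The eigenvalue vector $f^*$ of the best polynomial is the projection of $g$ onto $\mathcal V$ with weights $\theta_{i,2}$. The eigenvalue vector $\hat f$ of $\widehat{\boldsymbol\Pi}(m,t)$ is the projection of $\hat g=(\hat\theta_{i,1}/\hat\theta_{i,2})_i$ onto $\mathcal V$ with weights $\hat\theta_{i,2}$. Therefore $\|\hat f-\hat g\|_p\le C\|f^*-\hat g\|_p$. Since $\|\hat g-g\|_p^2\le C\delta_n$, (2.2) gives

$$R_n(\widehat{\boldsymbol\Pi}(m,t))\le CR_n^*(m,t)+C\delta_n .$$

For $m\ge2$, apply Lemma 2.5 with $k=\min(\lfloor m/2\rfloor,\lfloor1/\eta\rfloor)$. Take $g_0=g_p$, which is the oracle value on the null space if $r<p$. By Minkowski's inequality and (2.16),

$$\Big(\frac1p\sum_{i\le r}\big(P(s_i)-\chi(d(\lambda_i+\mathrm i\eta))\big)^2\Big)^{1/2}\le C\int_\eta^{3/k}y\cdot y^{-1}\,dy\le\frac Ck .$$

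Thus $R_n^*(m,t)\le C(m^{-2}+\eta^2+\delta_n)$. For $m=1$ this bound is trivial. So (2.4) and (2.5) hold with $\Delta_n=C(\delta_n+\eta^2)$.

Let $e=\hat f-f^*$. Then $L_n(\widehat{\boldsymbol\Pi})-L_{n;2}=\frac1p\sum_i\theta_{i,2}e_i^2$. Subtracting the two sets of normal equations gives

$$\sum_i\hat\theta_{i,2}e_i^2=\sum_i\big(\hat\theta_{i,1}-\theta_{i,1}-(\hat\theta_{i,2}-\theta_{i,2})f_i^*\big)e_i ,$$

and hence

$$\|e\|_p^2\le C\delta_n\big(1+\max_i|f_i^*|^2\big). \tag{2.18}$$

Suppose that $m\le\log n$ and $f\in\mathcal V$. At least half of the indices $i\le r$ satisfy $|f_i|\le C\|f\|_p$. By (2.15), we can select $m+1$ of the corresponding eigenvalues at mutual distance at least $1/(Cm)$. Lagrange interpolation in the variable $u_t$ bounds the polynomial on $[-1,1]$ by $(Cm)^m2^m\|f\|_p/m!\le C^m\|f\|_p$. If $r<p$, then $p-r\ge p/C$, so the remaining entries are at most $C\|f\|_p$. Since $\|f^*\|_p\le C$, (2.18) becomes $\|e\|_p^2\le C^m\delta_n$.

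For a small $\varepsilon_0>0$, this bound is $O_P(n^{-1/6})$ uniformly in $m\le\varepsilon_0\log n$ and $t$. For larger $m$, (2.5) gives $\|e\|_p^2=O_P(\log^{-2}n)$, again uniformly. This proves the first part of (2.6). The second follows from

$$|\hat L_2-L_{n;2}|=\Big|\frac1p\sum_i(\hat\theta_{i,1}\hat f_i-\theta_{i,1}f_i^*)\Big|\le C(\delta_n^{1/2}+\|e\|_p).$$

For fixed $m$ and $t$, the interpolation argument applied to $e$ bounds $\|\hat{\boldsymbol\alpha}-\boldsymbol\alpha_n^*\|$ by a constant multiple of $\|e\|_p=O_P(n^{-1/6})$. □

## 3. Performance for a given population spectrum

Suppose now that the spectral distribution of $\boldsymbol\Sigma$ converges weakly to a law $H$ with finitely many atoms. In this section $Z$, $\omega$, $b$ and $d$ are formed with $d\nu=c\tau^2dH$ and $q=c\int\tau\,dH$, and constants may depend on $H$. We call $(H,c)$ *critical* if $Z'(a_0)=Z''(a_0)=0$ for some real $a_0$ outside the support of $H$. As the proof below shows, this means that the limiting sample density has a cube-root cusp.

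**Theorem 3.1.** *Let the assumptions of Theorem 2.1 hold, with $H$ as above.*

*(i) If $(H,c)$ is critical, there is $c_0>0$ such that, for every fixed $m\ge1$,*
$$\mathbb P\Big(\inf_{t\ge0}R_n^*(m,t)\ge c_0m^{-2}\Big)\to1 .$$
*For every $c$ there is a critical $H$ with two atoms.*

*(ii) If $(H,c)$ is not critical, then for each $t\ge0$ there are $C_t<\infty$ and $\rho_t<1$ such that, for every fixed $m\ge1$,*
$$\mathbb P\big(R_n(\widehat{\boldsymbol\Pi}(m,t))\le C_t\rho_t^m\big)\to1 .$$

*Proof of Theorem 3.1:* The bound $|\omega'|\le Cy^{-2/3}$ makes the finite-$n$ functions $\omega$ uniformly $1/3$-Hölder on $\overline{\mathcal D}$. By uniqueness of the solution, they converge uniformly to the present $\omega$. Lemma 2.8 therefore gives

$$\frac1p\sum_{i\le r}\big(g_i-\chi(d(\lambda_i))\big)^2=o_P(1). \tag{3.1}$$

The spectral distribution of $\mathbf S_n$ converges to a law $F$ whose density on $(0,\infty)$ is $b/(\pi c|\omega|^2)$ ([19], [20]). This density is supported in $J$. Where $b(x)>0$ we have $\Phi=1$, and the real part of $Z(\omega)=x$ gives
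$$d(x)=\int\tau|\omega-\tau|^{-2}d\nu\in[\kappa^{-1},\kappa].$$

(i) The functions $u_t$, $t\in[0,\infty]$, form a compact family in $C(I)$. For fixed $m$, the empirical Gram matrix of $1,u_t,\dots,u_t^m,\chi\circ d$ over the nonzero eigenvalues thus converges uniformly in $t$. The limiting Gram matrix of the powers is uniformly positive definite. By (2.2) and (3.1), it suffices to prove that, for all $m$ and $t$,

$$\inf_{\deg Q\le m}\int_J(Q\circ u_t-\chi\circ d)^2\,dF\ge m^{-2}/C. \tag{3.2}$$

Let $x_0=Z(a_0)$. Since $Z'''(a_0)<0$, we can write $Z(w)=x_0-\sigma(w)^3$ near $a_0$, where $\sigma$ is real analytic, $\sigma(a_0)=0$ and $\sigma'(a_0)>0$. By uniqueness, $\omega(z)=\sigma^{-1}(e^{\mathrm i\pi/3}(z-x_0)^{1/3})$ near $x_0$. Hence $b(x)\asymp|x-x_0|^{1/3}$, the point $x_0$ lies in $J$, and

$$d(x)-d(x_0)=\sigma'(a_0)^{-1}\operatorname{sgn}(x-x_0)|x-x_0|^{1/3}+O(|x-x_0|^{2/3}).$$

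Use the variable $u=(u_t(x)-u_t(x_0))/\delta$ with a small fixed $\delta>0$. For $|u|\le1$, uniformly in $t$, we have $dF\ge|u|^{1/3}du/C$ and

$$f(u):=\chi(d(x))-\chi(d(x_0))=\gamma_t\operatorname{sgn}(u)|u|^{1/3}+O(|u|^{2/3}),\qquad|\gamma_t|\asymp1 .$$

Choose a real Schwartz function $\psi$ whose Fourier transform vanishes on $[-2,2]$ and for which $\int\operatorname{sgn}(s)|s|^{1/3}\psi(s)\,ds=1$. Such a function exists. Otherwise $\operatorname{sgn}(s)|s|^{1/3}$ would have a compactly supported Fourier transform and would be smooth.

If $\deg Q\le m$, all frequencies of $Q(\sin\vartheta)\cos\vartheta$ have modulus at most $m+1\le2m$. Therefore

$$\int_{\mathbb R}(f-Q)(\sin\vartheta)\cos\vartheta\;m\psi(m\vartheta)\,d\vartheta=\int_{\mathbb R}f\big(\sin\tfrac sm\big)\cos\tfrac sm\;\psi(s)\,ds=\gamma_tm^{-1/3}+O(m^{-2/3}).$$

On each interval $|\vartheta-l\pi|\le\pi/2$, $l\in\mathbb Z$, the integral of $m^2\psi(m\vartheta)^2|\sin\vartheta|^{-1/3}$ is at most $Cm^{4/3}(1+|l|)^{-4}$. Applying Cauchy–Schwarz on these intervals bounds the left-hand side in modulus by

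$$Cm^{2/3}\Big(\int_{-1}^1(f-Q)^2|u|^{1/3}du\Big)^{1/2}.$$

This proves (3.2) for large $m$, and monotonicity in $m$ extends it to all $m$.

For existence, take $H=(1-\varpi)\delta_1+\varpi\delta_\tau$ with $\varpi=\min(1/2,1/(2c))$ and $\tau>1$. The minimum of $1-Z'$ on $(1,\tau)$ equals

$$c\,\frac{\big((1-\varpi)^{1/3}+(\varpi\tau^2)^{1/3}\big)^3}{(\tau-1)^2}. \tag{3.3}$$

This expression tends to infinity as $\tau\downarrow1$ and to $c\varpi\le1/2$ as $\tau\to\infty$. So it equals one for some $\tau$, and the minimizer is then the required point $a_0$.

(ii) On $U=\{x\in I:b(x)>0\}$ we have $\operatorname{Re}Z'(\omega)=2b^2K>0$, so $d$ is real analytic there. At a boundary point $x_0$ of $U$, the value $a_0=\omega(x_0)$ is real and $\Phi=1$, which means $Z'(a_0)=0$. There are finitely many such points, and $Z''(a_0)\ne0$ at each of them. The sum of the two roots of $Z(w)=x$ near $a_0$ is analytic in $x$ near $x_0$. On $U$ this sum equals $2\operatorname{Re}\omega(x)$. Hence the restriction of $1/d$ to $U$ extends analytically to a neighborhood of $\overline U$.

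By the Bernstein–Walsh theorem [16], a function analytic near a finite union of compact real intervals can be approximated there by polynomials, uniformly and at a geometric rate. Apply this on the union of $\{1/(x+t):x\in\overline U\}$ and a small disjoint interval around $s_0$. Let $P_1$ approximate $1/d$ on the first set and $0$ on the second. Let $P_2$ approximate $0$ on the first and $1$ on the second. By (3.1) and the convergence to $F$, the polynomial $P_1+g_pP_2$ has excess loss at most $C_t\rho_t^m+o_P(1)$ for fixed $m$. The claim now follows from (2.4), after enlarging $C_t$. □

The simulations in [6] use $H=0.2\,\delta_1+0.4\,\delta_3+0.4\,\delta_{10}$ and $c\ge1.5$. Zeros of $Z''$ can occur only between two atoms. Keeping just the two neighboring atoms, as in (3.3), shows that $1-Z'>2c$ there. This spectrum is therefore not critical, and the geometric rate agrees with the small orders found sufficient in that study.

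## 4. Summary

We have shown that higher-order shrinkage of the precision matrix can be made fully data-driven at every order. Under four moments, population eigenvalues bounded away from zero and infinity, and $c\ne1$, the estimator of order $m$ is within $Cm^{-2}+O_P(n^{-1/3})$ of the finite-sample oracle. Consequently, an order proportional to $\varepsilon^{-1/2}$ suffices for an asymptotic excess loss of $\varepsilon$ for every such spectrum. It is also necessary for some spectra with only two atoms.

The results concern the estimated intensities of Section 2, not the Bell polynomial estimators of [6]. They hold in probability, whereas the fixed-order statements of [6] hold almost surely. The lower bound is proved for each fixed $m$ as $n\to\infty$. We do not claim that the remainder $n^{-1/3}$ is optimal: for regular spectra with all moments, [14] gives a faster rate for the oracle weights. The case $c=1$ is not covered.
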